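# The empirical characteristic functional on infinite dimensional Hilbert spaces: the central limit theorem and the price of aggregating all energy distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for the empirical characteristic functional of Hilbert space valued data to satisfy the central limit theorem uniformly on the unit ball. It is the Csörgő–Marcus condition, with Lebesgue measure replaced by the family of all Gaussian reference measures. Equivalently, the limiting Gaussian process must be bounded, and no further tail condition is needed. We also determine the expected uniform error, up to universal constants, for every distribution and every sample size. The same quantity is the estimation error of the energy distance maximized over all reference measures with second moment at most one. The proof yields a dimension-free version of the Marcus–Pisier theorem on random Fourier series. For a random function with independent Cauchy coefficients of scales $a_j$, aggregation preserves the rate $n^{-1/2}$ exactly when $\sum_j a_j^{2/3}<\infty$.

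## 1 Introduction

Let $X,X_1,X_2,\ldots$ be independent random elements of a separable Hilbert space $\mathcal H$ with law $P$, and let $P_n$ be the empirical measure of $X_1,\ldots,X_n$. The characteristic functional and its empirical version,
$$
\varphi_P(w)=\mathbb E e^{i\langle w,X\rangle},\qquad \varphi_{P_n}(w)=\frac1n\sum_{j=1}^ne^{i\langle w,X_j\rangle},
$$
exist however heavy the tails of $P$ are. Dette and Tang (2024) use them to test homogeneity and independence by means of the energy distances
$$
\mathrm{Ed}_\nu^2(P,Q)=\int_{\mathcal H}|\varphi_P-\varphi_Q|^2\,d\nu .
$$
Here $\nu$ is a *reference measure*, that is, a symmetric probability measure with full support. For a fixed $\nu$ one always has $\mathbb E\,\mathrm{Ed}_\nu^2(P_n,P)\le1/n$.

The power of these tests depends on $\nu$, and Dette and Tang note that it is not known how to choose $\nu$ optimally. They aggregate finitely many candidates, with a guarantee that deteriorates with the logarithm of their number. To remove the choice altogether, one would maximize over all reference measures of a given scale. This raises a basic question: how large is $\sup_{\|w\|\le1}|\varphi_{P_n}(w)-\varphi_P(w)|$ when nothing is assumed about $P$?

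**Main contributions.** We answer this question for every $P$.

1. Theorem 2.1 characterizes the laws for which $\sqrt n(\varphi_{P_n}-\varphi_P)$ converges in law, uniformly on the unit ball. These are also exactly the laws for which full aggregation preserves the rate $n^{-1/2}$.
2. Theorem 2.2 and Corollary 2.3 give two-sided bounds for stationary Gaussian processes and random Fourier series on the ball. The constants are universal, so these results are informative in $\mathbb R^d$ as well.
3. Theorem 3.1 gives the order of the uniform error for each $n$, whether or not the central limit theorem holds.

**Related works.** In $\mathbb R^d$ the central limit problem was solved by Csörgő (1981a,b) and Marcus (1981). Their condition is the Dudley–Fernique condition for continuity of a stationary Gaussian process (Fernique, 1975). Marcus and Pisier (1981) developed the corresponding theory of random Fourier series on locally compact abelian groups. These arguments use Haar measure and a comparison between the volumes of a set and its double. Neither is available in $\mathcal H$.

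Talagrand (1987, 2021) describes the suprema of general Gaussian and empirical processes by generic chaining. The description of empirical processes involves a non-Gaussian part, and in general a bounded Gaussian limit does not control that part. Remark 2.4 shows that this difficulty occurs even for characteristic functions on convex sets.

For Hilbert space valued data, limit theorems in $L^2(\nu)$ with fixed $\nu$ are used by Henze and Jiménez-Gamero (2021) and Dette and Tang (2024). Maximization over kernels is studied by Sriperumbudur et al. (2009), and finite aggregation by Schrab et al. (2023). Sriperumbudur and Szabó (2015) prove uniform bounds in $\mathbb R^d$ that depend on $d$ and on a second moment. To our knowledge, no analogue of the Csörgő–Marcus theorem was known in infinite dimension.

**Organization.** Section 2 contains the limit theorem and the results on Gaussian processes. Section 3 treats finite samples and the fully aggregated test, and Section 4 gives heavy-tailed examples. The proofs are in the supplementary material.

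## 2 Empirical characteristic functionals in Hilbert space

Throughout, $\mathcal H$ is real, separable and infinite dimensional. Laws on $\mathbb R^d$ are included by regarding $\mathbb R^d$ as a subspace. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

The closed unit ball $B$ is compact and metrizable in the weak topology. Let $C(B)$ be the space of weakly continuous complex functions on $B$, with supremum norm $\|\cdot\|_B$. Put $e_x(w)=e^{i\langle w,x\rangle}$. The map $x\mapsto e_x$ is Lipschitz from $\mathcal H$ to $C(B)$.

We write $\gamma_C$ for the centered Gaussian measure with covariance $C$, and set $\mathcal C=\{C\ge0:\operatorname{tr}C\le1\}$. The variables $\varepsilon_j$ are random signs, $g_j,g_j'$ are standard normal, and $\zeta_j=g_j+ig_j'$. The $\varepsilon_j,g_j,g_j'$ are independent of each other and of the data.

### 2.1 A central limit theorem for measures with no moments

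For a finite Borel measure $m$ on $\mathcal H$, let
$$
\sigma_m^2(w)=\int(1-\cos\langle w,x\rangle)\,m(dx).
$$
Let $G_m$ be the centered Gaussian process with covariance $\int\cos\langle w-v,x\rangle\,m(dx)$, and put
$$
F(m)=\mathbb E\sup_{w\in B}|G_m(w)|,
$$
understood as a supremum over finite subsets of $B$. If $m=\sum_ja_j^2\delta_{x_j}$, then $G_m$ has the law of $\operatorname{Re}\sum_ja_j\zeta_je_{x_j}$.

For a centered Gaussian measure $\gamma$ define
$$
I_P(\gamma)=\int_0^\infty\Big(\log\frac1{\gamma\{w:1-\operatorname{Re}\varphi_P(w)\le\epsilon^2\}}\Big)^{1/2}d\epsilon .
$$
With normalized Lebesgue measure on a cube in place of $\gamma$, finiteness of this integral is the Csörgő–Marcus condition.

Finally, let $\mathcal V_1$ be the set of reference measures with $\int\|w\|^2\,\nu(dw)\le1$. It contains all centered non-degenerate Gaussian and Laplace measures with covariance in $\mathcal C$. The *fully aggregated energy distance* is
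$$
\mathrm{Ed}_*(P,Q)=\sup_{\nu\in\mathcal V_1}\mathrm{Ed}_\nu(P,Q).
$$

**Theorem 2.1.** *For every Borel probability measure $P$ on $\mathcal H$, the following are equivalent.*

*(i) $\sqrt n(\varphi_{P_n}-\varphi_P)$ converges in law in $C(B)$.*

*(ii) $\sqrt n\,\mathrm{Ed}_*(P_n,P)$ is bounded in probability.*

*(iii) $F(P)<\infty$.*

*(iv) $I_P(\gamma)<\infty$ for every centered non-degenerate Gaussian measure $\gamma$ on $\mathcal H$.*

*If they fail, then $\sqrt n\|\varphi_{P_n}-\varphi_P\|_B$ and $\sqrt n\,\mathrm{Ed}_*(P_n,P)$ tend to infinity in probability.*

### 2.2 Gaussian processes and random Fourier series

Theorem 2.1 rests on a quantitative result. For $t\ge0$ and $K\in\{0,1,\ldots,\infty\}$ let
$$
h_P(t,C)=-\log\int e^{-t\sigma_P^2(w)}\,\gamma_C(dw),\qquad
J_K(P)=1+\sup_{C\in\mathcal C}\sum_{k=0}^K2^{-k}h_P(4^k,C).
$$

**Theorem 2.2.** *For every Borel probability measure $P$ on $\mathcal H$,*
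$$
F(P)\asymp J_\infty(P)\asymp1+\sup_{C\in\mathcal C}I_P(\gamma_C).
$$
*If these quantities are finite, there is a Borel function $\psi:\mathcal H\to[0,\infty]$ such that*
$$
\int\psi\,dP\lesssim F(P)^2,\qquad F(m)^2\le\int\psi\,dm\quad\text{for every finitely supported }m.\tag{2.1}
$$

A standard Gaussian comparison shows that a multiple of $1+\|x\|^2$ satisfies the second inequality in (2.1). The theorem says that every law with a bounded Gaussian process has a finite generalized moment that can replace the second moment.

**Corollary 2.3.** *For all $x_1,\ldots,x_N\in\mathcal H$ and $a_1,\ldots,a_N\in\mathbb R$,*
$$
\mathbb E\Big\|\sum_ja_j\varepsilon_je_{x_j}\Big\|_B\asymp\mathbb E\Big\|\sum_ja_jg_je_{x_j}\Big\|_B\asymp F\Big(\sum_ja_j^2\delta_{x_j}\Big).
$$

The proof has three steps. First, if $\sigma_P$ is small on a set of large Gaussian measure, then most of $P$ lies near a subspace of controlled dimension. Second, a minimax argument makes the exceptional set independent of the Gaussian measure. Applied at all scales, it splits $X$ into a square integrable remainder and a part lying in an increasing family of finite dimensional subspaces. Third, we smooth along these subspaces, with the Cameron–Martin formula replacing the invariance of Haar measure.

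**Remark 2.4.** The shape of $B$ matters. Let $P$ be uniform on the standard basis of $\mathbb R^M$, and let $T=\{w:\sum_j|w_j|\le\pi n\}$. Gaussian comparison gives $\mathbb E\sup_T|G_P|\lesssim1+n\sqrt{(\log M)/M}$, which is bounded for large $M$. Taking $w_j=\pi$ at the observed coordinates and $w_j=0$ elsewhere gives $\sup_T|\varphi_{P_n}-\varphi_P|\ge2-2n/M$. Thus on a general convex set the normalized empirical process can exceed the Gaussian process by a factor of order $\sqrt n$.

## 3 Statistical inference

### 3.1 The price of aggregation

Let $K_n=\lfloor\log_4n\rfloor$. Let $\rho_n(P)$ be the infimum of all $\rho>0$ for which some subspace $V\subset\mathcal H$ satisfies
$$
\dim V\le n\rho,\qquad\mathbb E\Big[1\wedge\frac{\operatorname{dist}(X,V)^2}{n\rho}\Big]\le\rho.\tag{3.1}
$$
If (3.1) holds for $\rho$, it holds for all larger values. Define
$$
\mathcal R_n(P)=\rho_n(P)+n^{-1/2}J_{K_n}(P).
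$$

**Theorem 3.1.** *For every Borel probability measure $P$ on $\mathcal H$ and every $n\ge1$,*
$$
n^{-1/2}+\mathbb E\|\varphi_{P_n}-\varphi_P\|_B\ \asymp\ n^{-1/2}+\mathbb E\,\mathrm{Ed}_*(P_n,P)\ \asymp\ \mathcal R_n(P).
$$
*Moreover, $\sup_n\sqrt n\,\mathcal R_n(P)\asymp F(P)$.*

The term $J_{K_n}$ accounts for the scales that $n$ observations resolve. The term $\rho_n$ accounts for observations that keep pointing in new directions.

### 3.2 A fully aggregated permutation test

Take independent samples of size $n$ from $P$ and $Q$, and put $T=\mathrm{Ed}_*(P_n,Q_n)$. Let $T^\pi$ be the same statistic after a uniform random permutation $\pi$ of the pooled sample. Reject $H_0:P=Q$ when $\Pr_\pi(T^\pi\ge T)\le\alpha$.

**Proposition 3.2.** *This test has level $\alpha$ for every $P$. There is a universal constant $c$ such that its type II error is at most $\beta$ whenever, for at least one $\nu\in\mathcal V_1$,*
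$$
\mathrm{Ed}_\nu(P,Q)\ge\frac{c}{\alpha\beta}\{\mathcal R_n(P)+\mathcal R_n(Q)\}.
$$

If both laws satisfy the conditions of Theorem 2.1, the threshold is of order $n^{-1/2}$. We do not address the numerical maximization over $\nu$.

## 4 Heavy-tailed examples

Let $(\eta_j)$ be an orthonormal basis. The first example is an infinite dimensional version of the Cauchy model simulated by Dette and Tang (2024).

**Proposition 4.1.** *Let $0<p<2$ and $X=\sum_ja_j\xi_j\eta_j$, where $a_j\ge0$, $\sum_ja_j^p<\infty$, and the $\xi_j$ are independent with characteristic function $e^{-|u|^p}$. The conditions of Theorem 2.1 hold if and only if*
$$
\sum_ja_j^{2p/(4-p)}<\infty.
$$
*If $p=1$ and $a_j=j^{-s}$ with $1<s<3/2$, then $\mathcal R_n(P)\asymp n^{-(2s-1)/(2s+1)}$, with constants depending on $s$.*

So the central limit theorem can hold without a mean. Nevertheless, among conditions on $\|X\|$ alone, the second moment cannot be weakened.

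**Proposition 4.2.** *If $R\ge0$ is a random variable with $\mathbb ER^2=\infty$, there is an $X$ with $\|X\|$ distributed as $R$ for which the conditions of Theorem 2.1 fail.*

# Supplementary Material

## A Proof of main results

### A.1 Useful lemmas and definitions

We use symmetrization, the contraction principle and the domination of Rademacher averages by Gaussian averages (Ledoux and Talagrand, 1991). We also use the Efron–Stein inequality and the following results.

* **Sudakov–Fernique inequality.** If centered Gaussian processes satisfy $\mathbb E(G(w)-G(v))^2\le\mathbb E(G'(w)-G'(v))^2$ for all $w,v$, then $\mathbb E\sup G\le\mathbb E\sup G'$. To pass to absolute values we use $\mathbb E\sup|G|\le2\mathbb E\sup G+\mathbb E|G(0)|$.
* **Majorizing measure theorem** (Talagrand, 1987, 2021). For a centered Gaussian process on $T$ with canonical distance $d$, there are sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ and $\sup_{w\in T}\sum_{j\ge0}2^{j/2}d(w,T_j)\lesssim\mathbb E\sup_TG$.
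* **Minimax theorem** (Fan, 1953). Let $f(u,v)$ be convex in $u$ on a convex set, and concave and continuous in $v$ on a compact convex set. Then $\inf_u\max_vf=\max_v\inf_uf$.
* **Entropy inequality.** For probability measures $\mu,\gamma$ and bounded $f$, one has $\int f\,d\mu\le\mathrm{KL}(\mu|\gamma)+\log\int e^f\,d\gamma$.

The real and imaginary parts of $\sum_ja_j\zeta_je_{x_j}$ have the same law. Hence, for $m=\sum_ja_j^2\delta_{x_j}$,
$$
\mathbb E\Big\|\sum_ja_j\varepsilon_je_{x_j}\Big\|_B\lesssim\mathbb E\Big\|\sum_ja_jg_je_{x_j}\Big\|_B\asymp F(m).\tag{A.1}
$$
The function $\sqrt2\sigma_m(w)=\|e^{i\langle w,\cdot\rangle}-1\|_{L^2(m)}$ is subadditive, and $\sqrt2\sigma_m(w-v)$ is the canonical distance of $G_m$. Thus, for integers $q\ge1$,
$$
\sigma_m(qw)\le q\sigma_m(w),\qquad\mathbb E\sup_{qB}|G_m|\lesssim qF(m).\tag{A.2}
$$

For a positive trace class operator $M$, put $\operatorname{df}(M)=\operatorname{tr}M(I+M)^{-1}$. This function is increasing, concave and continuous in trace norm. Since $M(I+M)^{-1}$ is dominated by both $I$ and $M$,
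$$
\operatorname{df}(M)\le\dim V+\operatorname{tr}(\Pi_{V^\perp}M\Pi_{V^\perp})\tag{A.3}
$$
for every finite dimensional subspace $V$, where $\Pi$ denotes orthogonal projection. We omit the subscript $P$ when it is clear.

**Lemma A.1.** *The function $h(t,C)$ is nondecreasing in $t$ and in $C$, and $h(t,C)\le2t$. For $a\ge1$, $q\in\mathbb N$ and $z\in\mathcal H$,*
$$
h(at,C)\le ah(t,C),\qquad h(t,q^2C)\le h(q^2t,C),\qquad\int e^{-t\sigma^2(w-z)}\gamma_C(dw)\le e^{-h(t,C)}.
$$

*Proof.* The function $e^{-t\sigma^2}$ is the characteristic functional of a symmetric compound Poisson variable $Y$. The last integral therefore equals $\mathbb E[\cos\langle z,Y\rangle\,e^{-\langle CY,Y\rangle/2}]$. This proves the last inequality and monotonicity in $C$. The remaining claims follow from $\sigma^2\le2$, Jensen's inequality and (A.2). ∎

**Lemma A.2.** *For every positive trace class operator $C$,*
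$$
1+\sum_{k\ge0}2^{-k}h(4^k,C)\asymp1+I_P(\gamma_C).
$$
*Moreover, $J_\infty(P)\lesssim F(P)$.*

This lemma is proved in Section B.

### A.2 From Gaussian small balls to subspaces

The first lemma extracts a subspace from a single Gaussian measure. The variables $\ell_j$ in its proof are online ridge leverage scores, as in Cohen et al. (2016).

**Lemma A.3.** *There is a universal $c_0\ge1$ with the following property. For every $t\in\mathbb N$ and every positive trace class operator $\Theta$, some finite dimensional subspace $V$ satisfies*
$$
\dim V+t\,\mathbb E[1\wedge\operatorname{dist}(\Theta^{1/2}X,V)^2]\le c_0\{1+h(t,\Theta)\}.
$$

*Proof.* Let $\kappa\le t$ be the infimum of the left side over $V$. By Poisson summation,
$$
\vartheta(u):=\frac{\sum_{k\in\mathbb Z}e^{-(u-2\pi k)^2/2}}{\sum_{k\in\mathbb Z}e^{-2\pi^2k^2}}=\sum_{l\in\mathbb Z}p_l\cos(lu),
$$
where $(p_l)$ is the probability vector proportional to $(e^{-l^2/2})$. The function $\vartheta$ is smooth, positive and $2\pi$-periodic, with maximum $\vartheta(0)=1$. Hence $-\log\vartheta(u)\le c(1-\cos u)$ for some $c\ge1$. Jensen's inequality and Lemma A.1 give
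$$
Z:=\int\{\mathbb E\vartheta(\langle w,X\rangle)\}^t\,\gamma_\Theta(dw)\ge e^{-ch(t,\Theta)}.\tag{A.4}
$$

To bound $Z$ from above, put $y_j=\Theta^{1/2}X_j$ and
$$
Q_j=\Big(I+\sum_{i\le j}y_i\otimes y_i\Big)^{-1},\quad\ell_j=\langle Q_{j-1}y_j,y_j\rangle,\quad u_j=1\wedge\ell_j,\quad U_j=\sum_{i\le j}u_i.
$$
Given the sample, let $g$ be standard normal on the span of $y_1,\ldots,y_t$. By Fubini's theorem, $Z=\mathbb E\,\mathbb E_g\prod_{j\le t}\vartheta(\langle g,y_j\rangle)$.

Tilt the law of $g$ by $\prod_{i<j}\vartheta(\langle g,y_i\rangle)$. The first formula for $\vartheta$ shows that the result is a countable mixture of normal laws, all with covariance $Q_{j-1}$ on this span. By the second formula, the tilted mean of $\vartheta(\langle g,y_j\rangle)$ is at most
$$
\sum_lp_le^{-l^2\ell_j/2}\le1-\delta u_j
$$
for a universal $\delta\in(0,1)$. Multiplying these bounds gives $Z\le\mathbb E\prod_{j\le t}(1-\delta u_j)$.

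The Sherman–Morrison formula yields
$$
\operatorname{tr}(Q_{j-1}-Q_j)=\frac{\|Q_{j-1}y_j\|^2}{1+\ell_j}\le u_j .
$$
So the spectral subspace $V_j$ of $Q_j$ for eigenvalues at most $1/2$ has dimension at most $2U_j$. Also $\langle Q_jy,y\rangle\ge\operatorname{dist}(y,V_j)^2/2$ for all $y$. On the event $U_{j-1}\le\kappa/4$, the definition of $\kappa$ therefore implies
$$
\mathbb E[u_j\mid X_1,\ldots,X_{j-1}]\ge\frac{\kappa}{4t}.
$$
By induction on $j$,
$$
\mathbb E\Big[\mathbf 1\{U_j\le\kappa/4\}\prod_{i\le j}(1-\delta u_i)\Big]\le\Big(1-\frac{\delta\kappa}{4t}\Big)^j.
$$
On the event $U_t>\kappa/4$ the full product is at most $e^{-\delta\kappa/4}$. Hence $Z\le2e^{-\delta\kappa/4}$, and (A.4) gives $\kappa\lesssim1+h(t,\Theta)$. ∎

The next lemma returns from the geometry of $\Theta$ to that of $\mathcal H$. Its use of the minimax theorem is in the spirit of the factorization theorems of Maurey (1974).

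**Lemma A.4.** *Put $c_1=17c_0$. For $t\in\mathbb N$ and $\lambda>0$ there are an integer $N$, an operator $\Theta\ge0$, a Borel set $S$ and a subspace $V$ such that*
$$
\operatorname{tr}\Theta\le\lambda N,\qquad N\le c_1\{1+h(t,\Theta)\},\qquad\dim V\le N,\qquad tP(S)\le N,
$$
*and*
$$
t\lambda\int_{S^c}\langle w,x\rangle^2P(dx)\le\|w\|^2\qquad(w\perp V).
$$

*Proof.* Let $\mathcal K_N=\{\Theta\ge0:\operatorname{tr}\Theta\le\lambda N\}$. Choose the least positive integer $N$ such that
$$
c_0\{1+h(t,\Theta)\}+1\le N/8\qquad\text{for all }\Theta\in\mathcal K_N.\tag{A.5}
$$
It exists because $h\le2t$, and $N>1$. By minimality, some $\Theta\in\mathcal K_{N-1}$ satisfies $N\le c_1\{1+h(t,\Theta)\}$. This is the operator in the statement. In the rest of the proof $\Theta$ ranges over $\mathcal K_N$.

For Borel sets $S$ with bounded complement, define
$$
A_S=t\int_{S^c}x\otimes x\,P(dx),\qquad L(S,\Theta)=tP(S)+\operatorname{df}(\Theta^{1/2}A_S\Theta^{1/2}).
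$$
Given $\Theta$, take $V$ from Lemma A.3 and $R$ with $tP(\|X\|>R)\le1$. By (A.3) and (A.5), the set
$$
S=\{x:\operatorname{dist}(\Theta^{1/2}x,V)>1\}\cup\{x:\|x\|>R\}
$$
satisfies $L(S,\Theta)\le N/8$.

The set $\mathcal K_N$ is convex and compact in the weak operator topology. The second term of $L$ equals $\operatorname{df}(A_S^{1/2}\Theta A_S^{1/2})$. It is concave in $\Theta$, and it is continuous on $\mathcal K_N$ because $A_S^{1/2}$ is Hilbert–Schmidt. Apply the minimax theorem to finite mixtures of sets. It gives a random set $\mathbf S$, taking finitely many values, with
$$
\mathbb EL(\mathbf S,\Theta)<N/4\qquad\text{for all }\Theta\in\mathcal K_N.
$$

Now set $S=\{x:\Pr(x\in\mathbf S)>1/2\}$. Its complement is bounded, and $tP(S)\le N/2$. For $\Theta\in\mathcal K_N$ put
$$
M=\Theta^{1/2}A_S\Theta^{1/2},\qquad M'=\Theta^{1/2}A_{S\cup\mathbf S}\Theta^{1/2}.
$$
Then $M'\le M$ and $\mathbb EM'\ge M/2$. Since also $A_{S\cup\mathbf S}\le A_{\mathbf S}$,
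$$
\frac N4>\mathbb E\operatorname{df}(M')\ge\mathbb E\operatorname{tr}M'(I+M)^{-1}\ge\frac12\operatorname{df}(M).
$$
Let $V$ be spanned by $N$ leading eigenvectors of $A_S$, with eigenvalues $s_1\ge\dots\ge s_N$, and take $\Theta=\lambda\Pi_V$. We obtain $\sum_{i\le N}\lambda s_i/(1+\lambda s_i)<N/2$. Hence $\lambda s_N<1$, which is the last assertion. ∎

From now on we treat two settings together.

* **Setting $(\infty)$:** $K=\infty$ and $\Gamma=J_\infty(P)<\infty$.
* **Setting $(n)$:** $K=K_n$ and $\Gamma=\sqrt n\,\mathcal R_n(P)$.

**Lemma A.5.** *In either setting there are a number $\tau$ with $\Gamma\le\tau\lesssim\Gamma$, increasing finite dimensional subspaces $V_k$, and decreasing Borel sets $S_k$, indexed by the integers $0\le k\le K$, such that*
$$
\sum_k2^{-k}\dim V_k\le\tau,\qquad\sum_k2^kP(S_k)\le\tau,\qquad\int_{S_K^c}\operatorname{dist}(x,V_{k(x)})^2P(dx)\le\tau^2.
$$
*Here $k(x)=\min\{k:x\notin S_k\}$ and $S_\infty=\bigcap_kS_k$.*

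*Proof.* Put $\tau_0=8c_1\Gamma$. Apply Lemma A.4 with $t=4^k$ and $\lambda=2^{-k}/\tau_0$, and call the resulting objects $N_k,\Theta_k,S_k',V_k'$.

For finite $K'\le K$ let
$$
D=\sum_{k\le K'}2^{-k}N_k,\qquad C=\sum_{k\le K'}\Theta_k,
$$
so that $\operatorname{tr}C\le D/\tau_0$. Choose $q\in\mathbb N$ with $\operatorname{tr}C\le q^2\le2(1+\operatorname{tr}C)$. Lemma A.1 gives $h(4^k,\Theta_k)\le q^2h(4^k,C/q^2)$, and $C/q^2\in\mathcal C$. Therefore
$$
D\le c_1\{2+2(1+D/\tau_0)\Gamma\}\le\frac{\tau_0}2+\frac D4.
$$
As $K'$ was arbitrary, $\sum_{k\le K}2^{-k}N_k\le\tau_0$.

In setting $(n)$ we make one modification. Take $\rho=\rho_n(P)+n^{-1/2}$ and a subspace $V$ satisfying (3.1). Note that $\sqrt n\rho\le\Gamma$. Add $V$ to $V_K'$, add $\{x:\operatorname{dist}(x,V)^2>n\rho\}$ to $S_K'$, and add $n\rho$ to $N_K$. In both settings we now have
$$
\dim V_k'\le N_k,\qquad4^kP(S_k')\le N_k,\qquad\sum_k2^{-k}N_k\le3\tau_0.
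$$

Let $V_k=\sum_{j\le k}V_j'$ and $S_k=\bigcup_{j\ge k}S_j'$. The first two sums in the statement are at most $6\tau_0$. Moreover,
$$
\int_{S_k^c}\langle w,x\rangle^2P(dx)\le\tau_02^{-k}\|w\|^2\qquad(w\perp V_k).\tag{A.6}
$$
Let $\Delta_k$ be the projection onto $V_k\ominus V_{k-1}$, where $V_{-1}=\{0\}$. It has rank at most $N_k$. Write $V_\infty$ for the closure of $\bigcup_kV_k$. For $x\notin S_K$,
$$
\operatorname{dist}(x,V_{k(x)})^2=\sum_{k=1}^K\mathbf 1\{x\notin S_{k-1}\}\|\Delta_kx\|^2+\operatorname{dist}(x,V_K)^2.
$$
By (A.6), the sum has integral at most $\sum_kN_k\tau_02^{1-k}\le6\tau_0^2$.

In setting $(n)$, the last term has integral at most $n\rho^2\le\tau_0^2$ over $S_K^c$. In setting $(\infty)$ it vanishes almost surely: $P(S_\infty)=0$, and we may let $k\to\infty$ in (A.6) for each vector of an orthonormal basis of $V_\infty^\perp$. The lemma follows with $\tau=6\tau_0$. ∎

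### A.3 Construction of the generalized moment

The next proof applies the entropy inequality at every scale. This form of chaining appears in Audibert and Bousquet (2007).

**Proposition A.6.** *In either setting there are a Borel set $S_*$ and a Borel function $\psi:S_*^c\to[0,\infty)$ such that*
$$
P(S_*)\lesssim2^{-K}\Gamma,\qquad\int_{S_*^c}\psi\,dP\lesssim\Gamma^2,
$$
*and $F(m)^2\le\int\psi\,dm$ for every finitely supported measure $m$ on $S_*^c$. Here $2^{-\infty}=0$.*

*Proof.* We keep the notation of Lemma A.5. For $x\notin S_K$ write $x=x'+r(x)$, where $x'=\Pi_{V_{k(x)}}x$. Define
$$
C=\frac1\tau\sum_k2^{-k}\Delta_k,\qquad A=\int_{S_K^c}r\otimes r\,dP,\qquad U(w)=\sigma^2(w)+\langle Aw,w\rangle.
$$
Then $C\in\mathcal C$ and $\operatorname{tr}A\le\tau^2$.

**Step 1. Smoothing measures.** Let
$$
H_k=-\log\int e^{-4^kU}d\gamma_C,\qquad d\mu_k=e^{H_k-4^kU}d\gamma_C.
$$
Each $\mu_k$ is a symmetric probability measure, and
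$$
\mathrm{KL}(\mu_k|\gamma_C)+4^k\int U\,d\mu_k=H_k.\tag{A.7}
$$
Tilting $\gamma_C$ by $e^{-4^k\langle Aw,w\rangle}$ gives a centered Gaussian measure with covariance at most $C$. By the monotonicity in Lemma A.1,
$$
H_k\le h(4^k,C)+\frac12\sum_i\log(1+2\cdot4^ks_i^2),
$$
where the $s_i$ are the singular values of $A^{1/2}C^{1/2}$. We have $\sum_is_i\le(\operatorname{tr}A\operatorname{tr}C)^{1/2}\le\tau$ and $\sum_k2^{-k}\log(1+2\cdot4^ks^2)\lesssim s$. Since $J_K\le\tau$, it follows that
$$
\sum_k2^{-k}H_k\lesssim\tau.\tag{A.8}
$$

For $w\in B$ let $\mu_{k,w}$ be the translate of $\mu_k$ by $\Pi_{V_k}w$. Apply the Cameron–Martin formula. Its linear term integrates to zero by symmetry, so
$$
\mathrm{KL}(\mu_{k,w}|\gamma_C)=\mathrm{KL}(\mu_k|\gamma_C)+\frac\tau2\sum_{j\le k}2^j\|\Delta_jw\|^2.
$$
Together with (A.7), (A.8) and $\sum_j\|\Delta_jw\|^2\le1$, this yields
$$
\sup_{w\in B}\sum_k2^{-k}\mathrm{KL}(\mu_{k,w}|\gamma_C)\lesssim\tau.\tag{A.9}
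$$

**Step 2. A partition of unity.** Put $b_{-1}=0$ and
$$
b_k(x)=\mathbf 1\{x\notin S_k\}\int\cos\langle v,x'\rangle\,\mu_k(dv),\qquad\Lambda(x)=\sum_{k=-1}^K2^k\{1-b_k(x)\}.
$$
Then $\Lambda\ge1/2$. The inequality $1-\cos(a-b)\le2(1-\cos a)+b^2$ and (A.7) give
$$
\int(1-b_k)\,dP\le P(S_k)+2\cdot4^{-k}H_k.
$$
Hence $\int\Lambda\,dP\lesssim\tau$.

If $K=\infty$, let $S_*=\{\Lambda=\infty\}$. If $K<\infty$, let $S_*=\{b_K<1/2\}$ and define $b_{K+1}=1/b_K$ on $S_*^c$. In both cases $S_K\subset S_*$ and $P(S_*)\lesssim2^{-K}\tau$. On $S_*^c$ set
$$
d_k=\mathbf 1_{S_k^c}\,(b_{k+1}-b_{k-1}).
$$
Since $b_kd_k=b_kb_{k+1}-b_{k-1}b_k$, telescoping gives the first assertion of
$$
\sum_{k=0}^Kb_kd_k=1,\qquad\sum_{k=0}^K2^kd_k^2\lesssim\sum_{k=0}^K2^k|d_k|\lesssim\Lambda.\tag{A.10}
$$
For the second, use $|d_k|\le3$ and $|d_k|\le|1-b_{k+1}|+(1-b_{k-1})$, together with $|1-b_{K+1}|\le2(1-b_K)$ when $K<\infty$.

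**Step 3. Bounding the process.** Let $m=\sum_ja_j^2\delta_{x_j}$ with all $x_j\notin S_*$. Define
$$
G'=\operatorname{Re}\sum_ja_j\zeta_je_{x_j'},\qquad G_k=\operatorname{Re}\sum_ja_j\zeta_jd_k(x_j)e_{x_j'}.
$$
Whenever $d_k(x_j)\ne0$, we have $x_j'\in V_k$. Thus (A.10) implies
$$
G'(w)=\sum_k\int G_k\,d\mu_{k,w}.
$$
The series converges uniformly on $B$ and is dominated by an integrable random variable. For $\theta>0$, the entropy inequality gives
$$
\int G_k\,d\mu_{k,w}\le\frac1{\theta2^k}\Big\{\mathrm{KL}(\mu_{k,w}|\gamma_C)+\log\int e^{\theta2^kG_k}d\gamma_C\Big\}.
$$
The logarithm does not depend on $w$. Each $G_k(v)$ is normal with variance $\int d_k^2\,dm$. By Jensen's inequality, the expectation of the logarithm is therefore at most $\theta^24^k\int d_k^2\,dm/2$. Summing over $k$ and using (A.9) and (A.10), we get
$$
\mathbb E\sup_BG'\lesssim\frac\tau\theta+\theta\int\Lambda\,dm.
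$$
Optimizing over $\theta$ gives $\mathbb E\sup_BG'\lesssim(\tau\int\Lambda\,dm)^{1/2}$.

Finally,
$$
|e^{i\langle u,x\rangle}-1|^2\le2|e^{i\langle u,x'\rangle}-1|^2+2\langle u,r(x)\rangle^2.
$$
So the Sudakov–Fernique inequality compares $G_m$ with $\sqrt2$ times the sum of $G'$ and an independent copy of $w\mapsto\sum_ja_jg_j\langle w,r(x_j)\rangle$. Since also $\tau\Lambda\ge1/2$, we obtain
$$
F(m)^2\lesssim\int(\tau\Lambda+\|r\|^2)\,dm.
$$
Take $\psi$ to be a suitable universal multiple of $\tau\Lambda+\|r\|^2$. ∎

### A.4 Proof of Theorem 2.2 and Corollary 2.3

Lemma A.2 gives $1+\sup_{C\in\mathcal C}I_P(\gamma_C)\asymp J_\infty(P)\lesssim F(P)$. Suppose that $J_\infty(P)<\infty$. Take $\psi$ from Proposition A.6 in setting $(\infty)$, and put $\psi=\infty$ on the null set $S_*$. Then
$$
\mathbb EF(P_n)\le\Big(\int\psi\,dP\Big)^{1/2}\lesssim J_\infty(P).\tag{A.11}
$$
On each finite subset of $B$, the covariance of $G_{P_n}$ converges almost surely to that of $G_P$. Fatou's lemma gives $F(P)\lesssim J_\infty(P)$, and Theorem 2.2 follows.

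For the corollary we use the truncation argument of Marcus and Pisier (1981). Assume that all $a_j\ne0$ and $\sum_ja_j^2=1$. Apply (2.1) to $P=\sum_ja_j^2\delta_{x_j}$, for which $F(P)<\infty$. Split each $g_j$ according to whether $|g_j|\le M$. Conditionally on the $|g_j|$, apply the contraction principle to the first part, and (A.1) and (2.1) to the second. This gives
$$
F(P)\lesssim M\,\mathbb E\Big\|\sum_ja_j\varepsilon_je_{x_j}\Big\|_B+\big(\mathbb Eg_1^2\mathbf 1\{|g_1|>M\}\big)^{1/2}F(P).
$$
For a large universal $M$, the last term can be absorbed into the left side. Together with (A.1), this proves the corollary. ∎

### A.5 Proof of Theorem 3.1

Let $f_n=n^{-1}\sum_j\varepsilon_je_{X_j}$ and $R_n=\mathbb E\|f_n\|_B$. Symmetrization, evaluation at $w=0$ and Corollary 2.3 give
$$
n^{-1/2}+\mathbb E\|\varphi_{P_n}-\varphi_P\|_B\asymp R_n\asymp n^{-1/2}\mathbb EF(P_n).\tag{A.12}
$$

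**Step 1. The upper bound.** Use Proposition A.6 in setting $(n)$, and bound each summand with $X_j\in S_*$ by one. By (A.1),
$$
R_n\lesssim P(S_*)+n^{-1/2}\Big(\int_{S_*^c}\psi\,dP\Big)^{1/2}\lesssim\mathcal R_n(P).
$$

**Step 2. The lower bound involving $J_{K_n}$.** We have $e^{-u}\le1-u/3$ on $[0,2]$. For $t\le n$, independence therefore gives
$$
\mathbb Ee^{-t\sigma_{P_n}^2(w)}\le e^{-t\sigma_P^2(w)/3}.
$$
By Jensen's inequality and Lemma A.1, $\mathbb Eh_{P_n}(t,C)\ge h_P(t,C)/3$. Lemma A.2 applied to $P_n$ now yields $J_{K_n}(P)\lesssim\mathbb EF(P_n)\lesssim\sqrt nR_n$.

**Step 3. The lower bound involving $\rho_n$.** Apply Lemma A.5 in setting $(\infty)$ to $P_n$, so that $\tau\lesssim F(P_n)$. Add to $V_{K_n}$ the sample points lying in $S_{K_n}$, of which there are at most $2\sqrt n\tau$. The resulting subspace has dimension at most $3\sqrt n\tau$. The squared distances of the sample points from it sum to at most $n\tau^2$.

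Put $D=nR_n$, $y_j=X_j/\sqrt D$ and $M=\sum_{j\le n}y_j\otimes y_j$. By (A.3),
$$
\operatorname{df}(M)\lesssim\sqrt nF(P_n)+nF(P_n)^2/D.
$$
Changing one observation changes $F(P_n)$ by $O(n^{-1/2})$, so $\operatorname{Var}F(P_n)\lesssim1$. Since $F(P_n)\gtrsim1$, we have $\mathbb EF(P_n)^2\lesssim\{\mathbb EF(P_n)\}^2$. Hence (A.12) implies $\mathbb E\operatorname{df}(M)\lesssim D$.

Let $M'=M-y_n\otimes y_n$ and $\ell=\langle(I+M')^{-1}y_n,y_n\rangle$. Exchangeability and the Sherman–Morrison formula give
$$
\mathbb E\operatorname{df}(M)=n\,\mathbb E\frac{\ell}{1+\ell}.
$$
Let $V$ be the spectral subspace of $M'$ for eigenvalues at least one. It is independent of $X_n$. It satisfies $\dim V\le2\operatorname{df}(M)$ and $\ell\ge\operatorname{dist}(y_n,V)^2/2$. Consequently,
$$
\mathbb E\Big[\dim V+n\Big(1\wedge\frac{\operatorname{dist}(X_n,V)^2}{D}\Big)\Big]\le6\,\mathbb E\operatorname{df}(M)\le cD
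$$
for a universal $c\ge1$. Some realization of $V$ therefore satisfies (3.1) with $\rho=cD/n$. Thus $\rho_n(P)\lesssim R_n$, and Steps 1–3 show that $R_n\asymp\mathcal R_n(P)$.

**Step 4. Aggregation.** Write $\|f\|_*=\sup_{\nu\in\mathcal V_1}\|f\|_{L^2(\nu)}$. For $w\in B$, mix $(\delta_w+\delta_{-w})/2$ with an arbitrarily small proportion of a fixed member of $\mathcal V_1$. This shows that
$$
\|\varphi_P-\varphi_Q\|_B\le\mathrm{Ed}_*(P,Q).\tag{A.13}
$$

For the converse put $M_j=\sup_{2^jB}|f_n|$. Then $|f_n(w)|\le(1\vee2\|w\|)\sup_{j\ge0}2^{-j}M_j$ for all $w$. By (A.1), (A.2) and (A.12), $\mathbb EM_j\lesssim2^jR_n$. The Efron–Stein inequality gives $\operatorname{Var}M_j\lesssim1/n$. Hence
$$
\mathbb E\|f_n\|_*\lesssim\sup_j2^{-j}\mathbb EM_j+\sum_j2^{-j}\mathbb E|M_j-\mathbb EM_j|\lesssim R_n.\tag{A.14}
$$
Symmetrization now gives $\mathbb E\,\mathrm{Ed}_*(P_n,P)\lesssim R_n$.

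The last assertion of the theorem follows from (A.11), (A.12), Theorem 2.2 and $J_{K_n}\uparrow J_\infty$. ∎

### A.6 Proof of Theorem 2.1

By Theorem 2.2, (iii) is equivalent to $J_\infty(P)<\infty$. In that case (iv) follows from Lemma A.2 and the scaling inequalities in Lemma A.1.

Conversely, suppose that $J_\infty(P)=\infty$. Choose $C_j\in\mathcal C$ with $\sum_k2^{-k}h(4^k,C_j)\ge4^j$. Let $C$ be the sum of $\sum_{j\ge1}4^{-j}C_j$ and any non-degenerate covariance operator. Lemma A.1 gives $h(4^{k+j},C)\ge h(4^k,C_j)$. Hence $\sum_k2^{-k}h(4^k,C)\ge2^j$ for every $j$, and $I_P(\gamma_C)=\infty$. So (iii) and (iv) are equivalent.

If (iii) fails, Theorem 3.1 shows that $\sqrt n\,\mathbb E\|\varphi_{P_n}-\varphi_P\|_B\to\infty$. The variance of $\sqrt n\|\varphi_{P_n}-\varphi_P\|_B$ is bounded, by the Efron–Stein inequality. With (A.13), this proves both divergence statements, so (i) and (ii) fail.

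If (iii) holds, Theorem 3.1 gives (ii). It remains to prove (i). Let $\psi$ be as in (2.1). By (A.1),
$$
\sup_n\mathbb E\Big\|n^{-1/2}\sum_j\varepsilon_j\mathbf 1\{\|X_j\|>R\}e_{X_j}\Big\|_B\lesssim\Big(\int_{\|x\|>R}\psi\,dP\Big)^{1/2},
$$
which tends to zero as $R\to\infty$.

For fixed $R$ and $\delta>0$, choose a simple function $s:\mathcal H\to RB$ such that $d(x)=x-s(x)$ satisfies $\int_{RB}\|d\|^2dP\le\delta^2$. The function $f_x=e_x-e_{s(x)}$ vanishes at zero, and for $w,v\in B$,
$$
|f_x(w)-f_x(v)|\le\|d(x)\|\,|\langle w-v,s(x)\rangle|+|\langle w-v,d(x)\rangle|.
$$
Compare the real and imaginary parts with a linear Gaussian process. This gives
$$
\sup_n\mathbb E\Big\|n^{-1/2}\sum_j\varepsilon_j\mathbf 1\{\|X_j\|\le R\}f_{X_j}\Big\|_B\lesssim(1+R)\delta.
$$

By symmetrization, $\sqrt n(\varphi_{P_n}-\varphi_P)$ is thus approximated in mean, uniformly in $n$, by the centered and normalized sums of $\mathbf 1\{\|X_j\|\le R\}e_{s(X_j)}$. These sums lie in a finite dimensional space and converge in law. The original laws are therefore Cauchy in the bounded Lipschitz metric. They converge because $C(B)$ is complete and separable. ∎

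### A.7 Proof of Proposition 3.2

The level follows from exchangeability. Let $Z_1,\ldots,Z_{2n}$ be the pooled sample. The law of $\pi$ is unchanged by independent random swaps of $\pi(j)$ and $\pi(n+j)$. The triangle inequality and Jensen's inequality therefore give
$$
\mathbb E_\pi T^\pi\le2\,\mathbb E_\varepsilon\Big\|\frac1n\sum_{j\le2n}\varepsilon_je_{Z_j}\Big\|_*.
$$
By (A.14), the expectation of the right side is $\lesssim\mathcal R_n(P)+\mathcal R_n(Q)$.

If the test does not reject, Markov's inequality gives $\alpha T\le\mathbb E_\pi T^\pi$. In that case
$$
\mathrm{Ed}_*(P,Q)\le\mathrm{Ed}_*(P_n,P)+\mathrm{Ed}_*(Q_n,Q)+\alpha^{-1}\mathbb E_\pi T^\pi.
$$
The right side has expectation $\lesssim\{\mathcal R_n(P)+\mathcal R_n(Q)\}/\alpha$. A second application of Markov's inequality completes the proof. ∎

### A.8 Proof of Proposition 4.1

In this proof constants may depend on $p$ and $(a_j)$. We have $\sigma^2=1-e^{-u}$ with $u(w)=\sum_ja_j^p|\langle w,\eta_j\rangle|^p$. For $C\in\mathcal C$ put $c_j=\langle C\eta_j,\eta_j\rangle$ and $b_j=a_j^pc_j^{p/2}$. Note that $-\log\mathbb Ee^{-z|g_1|^p}\asymp\log(1+z)$ for $z\ge0$.

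The inequality of Šidák (1967) states that $\Pr(|W_j|\le r_j\text{ for all }j)\ge\prod_j\Pr(|W_j|\le r_j)$ for centered Gaussian vectors $W$. Together with $\sigma^2\le u$, it gives $h(t,C)\lesssim\sum_j\log(1+tb_j)$.

For diagonal $C$ we also have $\sum_j\log(1+tb_j)\lesssim1+h(t,C)$. This follows from independence, from $e^{-t\sigma^2}\le e^{-t/2}+e^{-tu/2}$, and from $\sum_j\log(1+tb_j)\lesssim t$. Summing over $t=4^k$, we obtain
$$
J_K(P)\asymp1+\sup_{c_j\ge0,\ \sum c_j\le1}\ \sum_j\min\{b_j^{1/2},2^Kb_j\}.\tag{A.15}
$$
For $K=\infty$ the summand is $b_j^{1/2}$. By Hölder's inequality the supremum then equals $(\sum_ja_j^{2p/(4-p)})^{(4-p)/4}$. This proves the criterion.

Now let $p=1$, $a_j=j^{-s}$ and $D=\lceil n^{2/(2s+1)}\rceil$. Taking $c_j=1/D$ for $j\le D$ in (A.15) gives $J_{K_n}\gtrsim D/\sqrt n$. In the other direction, Hölder's inequality gives
$$
J_{K_n}\lesssim1+\Big(\sum_{j\le D}a_j^{2/3}\Big)^{3/4}+\sqrt n\Big(\sum_{j>D}a_j^2\Big)^{1/2}\lesssim\frac D{\sqrt n}.
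$$
For $V=\operatorname{span}(\eta_1,\ldots,\eta_D)$,
$$
\mathbb E\Big[1\wedge\frac{\operatorname{dist}(X,V)^2}D\Big]\le\sum_{j>D}\mathbb E\Big[1\wedge\frac{a_j^2\xi_j^2}D\Big]\lesssim D^{-1/2}\sum_{j>D}a_j\lesssim\frac Dn.
$$
Hence $\rho_n(P)\lesssim D/n$, and $\mathcal R_n(P)\asymp D/n$. ∎

### A.9 Proof of Proposition 4.2

Partition $[0,\infty)$ into intervals $I_k=[u_k,u_{k+1})$ with $\mathbb E[R^2;R\in I_k]\ge k$. Choose integers $n_k\ge u_{k+1}^4$ tending to infinity. On $\{R\in I_k\}$ let $X=R\eta_L$, where, given $R$, the index $L$ is uniform on $\{1,\ldots,4n_k\}$.

Suppose that $F(P)<\infty$. By Theorem 3.1 there is $c\ge1$ such that (3.1) holds with $\rho=c/\sqrt n$ for every $n$. Take $n=n_k\ge c^2$. The corresponding subspace has dimension at most $n$, so at least half of $\eta_1,\ldots,\eta_{4n}$ have squared distance at least $1/2$ from it. Since $R^2\le n\rho$ on $\{R\in I_k\}$, (3.1) gives $k/(4n\rho)\le\rho$. Thus $k\le4c^2$ for all large $k$, a contradiction. ∎

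## B Auxiliary theoretical details

### B.1 Proof of Lemma A.2

Write $\gamma=\gamma_C$ and $h_k=h(4^k,C)$.

**The sum is bounded by the integral.** For $j\ge0$ let $\epsilon_j$ be the least $\epsilon\ge0$ with $\gamma\{\sigma\le\epsilon\}\ge e^{-2^j}$. Then $\sum_j2^{j/2}\epsilon_j\lesssim I_P(\gamma)$ and $h_k\le4^k\epsilon_j^2+2^j$.

Assign to each $k$ the least $j$ with $2^k\epsilon_j\le2^{j/2}$, so that $h_k\le2^{j+1}$. The indices assigned to $j=0$ contribute at most $4$ to $\sum_k2^{-k}h_k$. Those assigned to $j\ge1$ satisfy $2^{-k}<2^{-(j-1)/2}\epsilon_{j-1}$, so they contribute $\lesssim2^{j/2}\epsilon_{j-1}$. Summing over $j$ proves the claim.

**The integral is bounded by the sum.** Assume that the sum is finite. The numbers $\delta_k=2^{-k}\sqrt{h_k+1}$ then decrease to zero, by Lemma A.1. From
$$
e^{-h_k}\le\gamma\{\sigma\le\delta_k\}+e^{-h_k-1}
$$
we get $\gamma\{\sigma\le\delta_k\}\ge e^{-h_k-1}$. Since $\sigma\le\sqrt2$,
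$$
I_P(\gamma)\le\sqrt{2(h_0+1)}+\sum_{k\ge1}\delta_{k-1}\sqrt{h_k+1}\lesssim\sum_{k\ge0}2^{-k}(h_k+1).
$$

**The bound by $F(P)$.** Let $C\in\mathcal C$, so that $\gamma(2B)\ge3/4$. By (A.2) and the majorizing measure theorem on $2B$, there are sets $T_j$ with $|T_j|\le2^{2^j}$ and
$$
\sup_{w\in2B}\sum_j2^{j/2}\min_{z\in T_j}\sigma(w-z)\lesssim F(P).\tag{B.1}
$$
For $j\ge1$ let $\mathcal I_j=\{k:2^{j+2}\le h_k<2^{j+3}\}$. If this set is nonempty, let $k$ be its least element and put $r_j=2^{-k}\sqrt{h_k/2}$. Then $\sum_{l\in\mathcal I_j}2^{-l}h_l\le16\cdot2^{j/2}r_j$.

By Lemma A.1 and Markov's inequality,
$$
\gamma\{w:\sigma(w-z)\le r_j\}\le e^{-h_k/2}\le e^{-2^{j+1}}\qquad(z\in\mathcal H).
$$
The union of these sets over $z\in T_j$ has measure less than $1/4$. So $\min_{z\in T_j}\sigma(w-z)>r_j$ on a subset of $2B$ of measure at least $1/2$. Integrating the sum in (B.1) over $2B$ yields $\sum_j2^{j/2}r_j\lesssim F(P)$, where $j$ runs over the indices with $\mathcal I_j\ne\emptyset$.

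The indices with $h_k<8$ contribute at most $16$ to $\sum_k2^{-k}h_k$, and $F(P)\ge\sqrt{2/\pi}$. Hence $J_\infty(P)\lesssim F(P)$. ∎
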